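# BOUNDED VARIATION AND EULER CONVERGENCE OF ORDER $1/p$ FOR ALMOST ALL NONDEGENERATE DATA IN CONTROL-STATE CONSTRAINED OPTIMAL CONTROL, WITH AN A PRIORI BOUND ON THE ERROR CONSTANT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonlinear, possibly nonconvex optimal control problems with mixed control-state constraints and free final state. The problem functions are autonomous and of class $C^2$, the active constraints are uniformly linearly independent, and the velocity determines the control. The initial state and a linear term in the terminal cost are regarded as data. Data are called nondegenerate if the derivative of the optimal final state with respect to the initial state is nonsingular. For almost all nondegenerate data we prove that there is a unique optimal control, that it has bounded variation, and that global minimizers of the Euler discretization converge to it with order $1/p$ in $L^p$. No second order condition or switching structure is assumed. The logarithm of the error constant has weighted moments of every order $q<2$, bounded in terms of the constants in the assumptions alone. The main step is a quantitative stability theorem for Hamiltonian inclusions with a convex Lipschitz Hamiltonian, in which the exponent $2$ is critical.

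*2020 Mathematics Subject Classification.* Primary: 49M25, 49N60; Secondary: 34A60, 49K40.

*Key words and phrases.* Optimal control, Euler discretization, mixed constraints, bounded variation, Hamiltonian inclusion, dual action.

## 1. Introduction

Error estimates for direct discretization methods usually rest on two hypotheses about the unknown solution. The optimal control must have some regularity, and the optimality system must be stable. Both are hard to verify when the control is discontinuous.

Malanowski et al. [16] and Dontchev et al. [9] obtain first order convergence of Euler's method for continuous optimal controls under coercivity conditions. For control-affine problems, Alt et al. [1] and Osmolovskii and Veliov [19] use growth conditions adapted to bang-bang controls. Felgenhauer [11] treats semilinear problems with a prescribed bang-singular-bang structure.

Gerdts and Kunkel [12] allow mixed constraints and controls with infinitely many jumps. They derive the order $1/p$ in $L^p$ from two assumptions: the control and the multiplier have bounded variation, and the generalized Jacobians of the discrete optimality systems have uniformly bounded inverses. They ask for a replacement of the second assumption that refers to the continuous problem. The first is restrictive as well, since extremals with chattering controls persist under perturbations, see Kupka [15].

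We show that, for problems with free final state and for almost all data, both assumptions can be replaced by the nonsingularity of one $n\times n$ sensitivity matrix. We also bound the error constant a priori. The problems have the following form.

**Problem 1.** Let $T>0$ and $a,b\in\mathbb R^n$. Among all $x\in W^{1,\infty}([0,T],\mathbb R^n)$ and $u\in L^\infty([0,T],\mathbb R^{n_u})$, minimize
$$J(x(T))+b\cdot x(T)+\int_0^T L(x,u)\,dt$$
subject to
$$x'=f(x,u),\qquad c(x,u)\le0\quad\text{a.e.},\qquad x(0)=a.$$

Let $V(a,b)$ be the infimum. Under assumptions (A1)–(A3) below, $V$ is locally semiconcave. By Aleksandrov's theorem, the mixed derivative
$$\Gamma(a,b):=\partial_b\nabla_aV(a,b)$$
exists almost everywhere. Since $\nabla_bV$ is the optimal final state, $\Gamma^\top$ is the derivative of that state with respect to $a$. We call $(a,b)$ *nondegenerate* if $\det\Gamma(a,b)\ne0$. This means that neighbouring optimal trajectories do not merge to first order.

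Our main result, Theorem 4.7, provides a function $\kappa(a,b)\in[1,\infty]$. Where it is finite, there is a unique optimal control $u_*$, and all globally optimal discrete controls satisfy
$$\operatorname{Var}(u_*)\le\kappa,\qquad \|u_h-u_*\|_p\le C(\kappa h)^{1/p}.$$
Moreover,
$$\int_{|(a,b)|\le R}(\log\kappa)^q\,\min\{1,|\det\Gamma|\}\,da\,db\le C_q,\qquad 1\le q<2, \tag{1}$$
with the convention $0\cdot\infty=0$. The constants are the same for all problems that satisfy (A1)–(A3) with the same bounds. Nondegeneracy cannot be omitted, since convergence can fail on an open set of degenerate data.

The proof rewrites the minimum principle as a Hamiltonian inclusion with a convex Hamiltonian. The corresponding vector field is only of class $BV$. Ambrosio [2] constructs flows for such fields, Bianchini and De Nitti [3] prove their differentiability in measure, and Bonicatto and Marconi [4] obtain Lusin–Lipschitz estimates in the autonomous planar case. Crippa and De Lellis [8] bound the logarithm of the Lipschitz constant of the flow in $L^q$ for fields in $W^{1,q}$, $q>1$. The corresponding question for $BV$ fields underlies Bressan's mixing conjecture [5]. Theorem 4.6 gives such a bound for convex Lipschitz Hamiltonians in every dimension.

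Several known ideas enter the argument: Clarke's dual action [7], Aleksandrov's comparison of gradient images [13], measures on trajectories [2], semiconcavity of value functions [6], and an approximate discrete minimum principle, compare [18]. The use of linear perturbations to obtain generic stability goes back to Spingarn and Rockafellar [20].

Sections 2 and 3 treat the continuous and the discrete problem. Section 4 proves consistency, stability and convergence. Section 5 gives two examples.

## 2. The continuous problem

Let $f,L,J$ and $c=(c_1,\dots,c_{n_c})$ be of class $C^2$, and put $U(x):=\{u: c(x,u)\le0\}$. We assume the following for some $M\ge1$.

**(A1) Bounds.** Each $U(x)$ is nonempty and contained in $\{|u|\le M\}$. The functions $f,L,J,c$ and their derivatives up to order two are bounded by $M$ for $|u|\le M+1$.

**(A2) Linear independence.** If $u\in U(x)$ and $\mathcal I=\{j:c_j(x,u)\ge-1/M\}$, then $|\partial_uc_{\mathcal I}(x,u)^\top\zeta|\ge|\zeta|/M$ for all $\zeta$.

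**(A3) The velocity determines the control.** If $u\in U(x)$ and $\bar u\in U(\bar x)$, then
$$|u-\bar u|\le M\big(|x-\bar x|+|f(x,u)-f(\bar x,\bar u)|\big).$$

Fix $R>0$. Constants $C$ depend only on $M,T,R$ and the dimensions, and "small" means below a threshold with the same dependence. We write $B_r$ for the closed ball of radius $r$ about $0$ in $\mathbb R^{2n}$, and $\operatorname{Var}$ for the essential variation on $[0,T]$.

**Remark 1.** If the admissible states stay in a ball, the assumptions are needed only on a slightly larger ball. Indeed, one may replace $x$ in the problem functions by a smooth map into the larger ball that is the identity on the smaller one. Assumption (A3) can always be enforced by adding states $\tilde x'=u$, and smooth time dependence by adding time as a state. Both devices enlarge the space of data.

For $z=(x,\lambda)$ define
$$H(z,u,\eta):=L(x,u)+\lambda\cdot f(x,u)+\eta\cdot c(x,u),\qquad \mathcal H(z):=\min_{u\in U(x)}H(z,u,0).$$
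We call $(u,\eta)$ a *KKT pair at $z$* if $u\in U(x)$, $\eta\ge0$, $\eta\cdot c(x,u)=0$ and $H_u(z,u,\eta)=0$. The pair is *minimizing* if also $H(z,u,\eta)=\mathcal H(z)$. By (A1) and (A2), minimizing pairs exist at every $z$.

An *extremal* is a Lipschitz curve $\gamma=(x,\lambda)$ such that
$$\gamma'=-\Omega H_z(\gamma,u,\eta)\quad\text{a.e.},\qquad \Omega:=\begin{pmatrix}0&-I\\ I&0\end{pmatrix},$$
for a measurable family of minimizing pairs $(u,\eta)$. The minimum principle for regular mixed constraints [17] states that every solution of Problem 1 belongs to an extremal with
$$x(0)=a,\qquad\lambda(T)=\nabla J(x(T))+b. \tag{2}$$
It holds in normal form because the final state is free.

**Lemma 2.1.** *There is $\rho\ge1/C$ such that each pair $(\bar x,\bar u)$ with $\bar u\in U(\bar x)$ admits a $C^2$ feedback $\omega$ on $\{|x-\bar x|\le\rho\}$ with*
$$\omega(\bar x)=\bar u,\qquad\omega(x)\in U(x),\qquad|D\omega|+|D^2\omega|\le C.$$
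*The feedback depends measurably on $(\bar x,\bar u)$. If $(\bar u,\eta)$ is a KKT pair at $\bar z=(\bar x,\bar\lambda)$, then $|\eta|\le C(1+|\bar\lambda|)$, and $H^\omega(z):=H(z,\omega(x),0)$ satisfies*
$$H^\omega\ge\mathcal H,\qquad H^\omega(\bar z)=H(\bar z,\bar u,\eta),\qquad\nabla H^\omega(\bar z)=H_z(\bar z,\bar u,\eta). \tag{3}$$

*Proof.* Take $\mathcal I$ from (A2) at $(\bar x,\bar u)$. Solve $c_{\mathcal I}(x,\omega)=c_{\mathcal I}(\bar x,\bar u)$ with $\omega-\bar u$ in the range of $\partial_uc_{\mathcal I}(\bar x,\bar u)^\top$. The implicit function theorem applies with uniform bounds, and for fixed $\mathcal I$ the solution is continuous in $(\bar x,\bar u)$. The other constraints remain inactive if $\rho$ is small.

The bound on $\eta$ follows from $H_u=0$ and (A2). Since $\eta\cdot c(x,\omega(x))=0$, we have $H^\omega(z)=H(z,\omega(x),\eta)$. Together with $H_u=0$ this gives (3). $\square$

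In particular, $|H_z|\le C(1+|\lambda|)$ at KKT pairs. By Gronwall's lemma, all extremals that satisfy (2) with $(a,b)\in B_{R+2}$ stay in a ball $B_{R_1}$, $R_1\ge R$. The same bound applies to the discrete curves $y_h$ and points $\hat z_i$ of Section 3. Choose $R_2$ so that extremals starting in $B_{R_1}$ stay in $B_{R_2-1}$. From now on, KKT pairs are taken at points of $B_{R_2}$.

Two KKT pairs, at $z$ and at $\bar z$, satisfy
$$|u-\bar u|+|\eta-\bar\eta|\le C\big(|z-\bar z|+|H_z(z,u,\eta)-H_z(\bar z,\bar u,\bar\eta)|\big). \tag{4}$$
For the controls this is (A3). If $(x,u)$ and $(\bar x,\bar u)$ are close, both multipliers are supported in one index set from (A2), and we subtract the equations $H_u=0$. Otherwise the bound on the multipliers suffices.

By (3), there is $c_0\le C$ such that
$$\mathcal H(z)\le H(\bar z,\bar u,\eta)+H_z(\bar z,\bar u,\eta)\cdot(z-\bar z)+\tfrac{c_0}2|z-\bar z|^2$$
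for all $z,\bar z\in B_{R_2}$ and all KKT pairs at $\bar z$. For $|x-\bar x|>\rho$ this follows from boundedness. Subtracting the right-hand side from $\frac{c_0}2|z|^2$ gives an affine function of $z$. Let $G$ be the supremum of all these affine functions. It is convex and Lipschitz on $\mathbb R^{2n}$, and it equals $\frac{c_0}2|z|^2-\mathcal H$ on $B_{R_2}$. With $v:=c_0\bar z-H_z(\bar z,\bar u,\eta)$ we have
$$G(z)\ge G(\bar z)+v\cdot(z-\bar z)-\big(H(\bar z,\bar u,\eta)-\mathcal H(\bar z)\big)\quad\text{for all }z. \tag{5}$$

The matrices $E_t:=e^{c_0t\Omega}$ are orthogonal and commute with $\Omega$. Put $G_t(z):=G(E_t^{-1}z)$. For each extremal $\gamma$ in $B_{R_2}$, the curve $E_t\gamma(t)$ then solves
$$z'(t)\in\Omega\,\partial G_t(z(t)). \tag{6}$$

**Lemma 2.2.** *Let $(a,b)\in B_{R+2}$, and let $y=(x,\lambda)$ be a Lipschitz curve satisfying (2) and $y'=-\Omega H_z(\hat z,u,\eta)$. Here $(u,\eta)$ is a measurable family of KKT pairs at measurable points $\hat z=(\hat x,\hat\lambda)$ with $|\hat z-y|\le\varepsilon$. For small $\varepsilon,\alpha,\beta$,*
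$$\begin{aligned}V(a+\alpha,b+\beta)\le{}&J(x(T))+b\cdot x(T)+\int_0^T\big[L(\hat x,u)-\lambda'\cdot(x-\hat x)\big]dt\\&+\lambda(0)\cdot\alpha+x(T)\cdot\beta+C(\varepsilon^2+|\alpha|^2+|\beta|^2).\end{aligned}$$

*Proof.* Let $\omega_t$ be the feedback at $(\hat x(t),u(t))$. Solve $\tilde x'=f(\tilde x,\omega_t(\tilde x))$, $\tilde x(0)=a+\alpha$. Gronwall's lemma gives $|\xi|\le C(\varepsilon+|\alpha|)$ for $\xi:=\tilde x-x$, so the process is defined on $[0,T]$ and admissible. Expanding $H^{\omega_t}$ at $\hat z$ by (3) yields
$$L(\tilde x,\omega_t(\tilde x))=H^{\omega_t}(\tilde x,\lambda)-\lambda\cdot\tilde x'=L(\hat x,u)-\lambda'\cdot(x-\hat x)-(\lambda\cdot\xi)'+O(\varepsilon^2+|\alpha|^2).$$
Integrate and add the terminal cost. By (2), the terms $\lambda(T)\cdot\xi(T)$ cancel. $\square$

## 3. The discretized problem

Let $0=t_0<\dots<t_N=T$ be any grid, with $h_i:=t_{i+1}-t_i$ and $h:=\max h_i$.

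**Problem 2.** Minimize
$$J(x_N)+b\cdot x_N+\sum_{i<N}h_iL(x_i,u_i)$$
subject to $x_0=a$ and
$$x_{i+1}=x_i+h_if(x_i,u_i),\qquad c(x_i,u_i)\le0,\qquad 0\le i<N.$$

The feasible set is nonempty and compact. We denote the minimum by $V_h(a,b)$. In this section $(a,b)\in B_{R+2}$.

**Theorem 3.1.** *Every global minimizer of Problem 2 has multipliers $\lambda_i,\eta_i$ such that $(u_i,\eta_i)$ is a KKT pair at $\hat z_i:=(x_i,\lambda_{i+1})$ and*
$$\lambda_i=\lambda_{i+1}+h_iH_x(\hat z_i,u_i,\eta_i),\qquad\lambda_N=\nabla J(x_N)+b. \tag{7}$$
*If $h$ is small, then for all $\bar u\in U(x_i)$,*
$$H(\hat z_i,u_i,0)\le H(\hat z_i,\bar u,0)+Ch\,|f(x_i,\bar u)-f(x_i,u_i)|. \tag{8}$$

*Proof.* By (A2) and the triangular structure of the constraints, the active gradients of Problem 2 are linearly independent. The first assertion is the KKT theorem.

For (8), start at $x_{i+1}+\xi$ and use the feedback at $(x_j,u_j)$ in every step $j>i$. By the discrete Gronwall lemma, the remaining cost is defined for small $\xi$ and has second derivatives bounded by $C$. By (3) and (7), its gradient at $\xi=0$ is $\lambda_{i+1}$. Replacing $u_i$ by $\bar u$ produces $\xi=h_i(f(x_i,\bar u)-f(x_i,u_i))$. Optimality gives
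$$0\le h_i\big(H(\hat z_i,\bar u,0)-H(\hat z_i,u_i,0)\big)+C|\xi|^2,$$
and (8) follows because $f$ is bounded. $\square$

Let $y_h=(x_h,\lambda_h)$ be the piecewise affine interpolant, and let $u_h,\eta_h$ be the piecewise constant ones. For a curve $y=(x,\lambda)$ with $y'\in BV$ put
$$\Theta_h(y):=\tfrac12\sum_{i<N}h_i^2\,x'(t_i+)\cdot\lambda'(t_i+).$$
For small $h,\alpha,\beta$, Lemma 2.2 gives
$$V(a+\alpha,b+\beta)\le V_h(a,b)-\Theta_h(y_h)+\lambda_h(0)\cdot\alpha+x_h(T)\cdot\beta+C(h^2+|\alpha|^2+|\beta|^2). \tag{9}$$

**Lemma 3.2.**

(i) *As $h\to0$, $V_h(a,b)\to V(a,b)$. On $B_{R+2}$ the function $V$ has Lipschitz constant $C$, and $V-C|\cdot|^2$ is concave. Where $V$ is differentiable, $\lambda_h(0)\to\nabla_aV$.*

(ii) *Let $\gamma$ be an extremal satisfying (2), with cost $\mathcal J(\gamma)$ and $1+\operatorname{Var}(\gamma')\le\nu$. If $\nu h$ is small, then*
$$V_h(a,b)\le\mathcal J(\gamma)+\Theta_h(\gamma)+C\nu^2h^2. \tag{10}$$

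*Proof.* (i) Let $(x,u)$ be admissible. Choose $s_i\in[t_i,t_{i+1}]$ such that $u(s_i)\in U(x(s_i))$ and $\int_{t_i}^{t_{i+1}}|u(t)-u(s_i)|dt$ does not exceed its mean over $s_i$. The sum of these integrals tends to zero, by density of continuous functions in $L^1$. Run Euler's method with the feedbacks at $(x(s_i),u(s_i))$. By Gronwall's lemma, the resulting feasible processes converge to $(x,u)$ in $L^\infty\times L^1$. Thus $\limsup V_h\le V$, while (9) gives $V\le V_h+Ch$.

Now let $h\to0$ in (9). Each cluster point of the bounded family $(\lambda_h(0),x_h(T))$ is the slope of a paraboloid touching $V$ from above at $(a,b)$. Its opening and its radius of validity are uniform. This proves the other claims.

(ii) At almost every $t$, the Lipschitz function $\mathcal H\circ\gamma$ is touched from above by $H^{\omega_t}\circ\gamma$, whose derivative at $t$ is $H_z\cdot\gamma'=0$. Hence $\mathcal H\circ\gamma$ is a constant $\mathcal H_0$.

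Write $(x_i,\lambda_i):=\gamma(t_i)$ and $(x_i',\lambda_i'):=\gamma'(t_i+)$, and let $\nu_i$ be the variation of $\gamma'$ on $(t_i,t_{i+1})$. A cluster point of $(u,\eta)(t)$ as $t\downarrow t_i$ is a minimizing pair at $\gamma(t_i)$ that produces $\gamma'(t_i+)$. Let $\omega_i$ be its feedback, and let $x_i+\xi_i$ be the Euler trajectory for these feedbacks with $\xi_0=0$. Then
$$|\xi_{i+1}|\le(1+Ch_i)|\xi_i|+h_i\nu_i,$$
so $|\xi_i|\le C\nu h$. Expand $H^{\omega_i}(x_i+\xi_i,\lambda_{i+1})$ at $\gamma(t_i)$. The discrete running cost of step $i$ becomes
$$h_i\big[\mathcal H_0-\lambda_i'\cdot\xi_i+x_i'\cdot(\lambda_{i+1}-\lambda_i)\big]-\lambda_{i+1}\cdot(x_{i+1}-x_i+\xi_{i+1}-\xi_i)+O(h_i\nu^2h^2).$$
The continuous running cost on this cell is $h_i\mathcal H_0-\int_{t_i}^{t_{i+1}}\lambda\cdot x'\,dt$. The difference is
$$\lambda_i\cdot\xi_i-\lambda_{i+1}\cdot\xi_{i+1}+\tfrac12h_i^2\,x_i'\cdot\lambda_i'+O(\nu_i\nu h^2+h_i\nu^2h^2).$$
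The terminal costs differ by $\lambda_N\cdot\xi_N+O(\nu^2h^2)$. Summation gives (10). $\square$

## 4. Convergence analysis for almost all nondegenerate data

Put $d:=2n$. For a convex function $W$ we write
$$S_\zeta(w):=W(\zeta+w)+W(\zeta-w)-2W(\zeta).$$
The analysis uses two maximal inequalities. The second is quadratic in the Lipschitz constant, which is the source of the exponent $2$ in (1).

**Lemma 4.1.** *Let $W:\mathbb R^k\to\mathbb R$ be convex with Lipschitz constant $m$, and let $\theta>0$.*

(i) *If $k=1$, the set of $\zeta$ with $S_\zeta(r)>\theta r^2$ for some $r>0$ has length at most $2m/\theta$.*

(ii) *If $k=2$, the set of $\zeta$ with $\min_{|w|=1}S_\zeta(Pw)>\theta|\det P|$ for some invertible matrix $P$ has area at most $36\pi m^2/\theta^2$.*

The proof is given in Appendix A.

In Definition 4.2, Lemmas 4.4 and 4.5, and Theorem 4.6, $G_t$ may be any family of convex functions on $\mathbb R^d$ that is continuous in $t$ and has a common Lipschitz constant $m$. Constants in these statements depend only on $d,m,T$ and the radius $r$ that appears there. We denote the convex conjugate by $G_t^*$.

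**Definition 4.2.** A Lipschitz curve $y$ is an *$\varepsilon$-solution* of (6) if there are measurable functions $w,v,\bar v$ such that, almost everywhere,
$$|w-y|\le\varepsilon,\qquad|y'-\Omega v|\le\varepsilon,\qquad\bar v\in\partial G_t(w),$$
$$G_t^*(v)\le v\cdot w-G_t(w)+\varepsilon|v-\bar v|.$$

The $0$-solutions are exactly the solutions.

**Theorem 4.3 (Consistency).** *Let $G_t$ be as in Section 2. For small $h$ and every global minimizer of Problem 2 with data in $B_R$, the curve $E_ty_h(t)$ is a $Ch$-solution of (6).*

*Proof.* On $(t_i,t_{i+1})$ put $w:=E_t\hat z_i$ and $v:=E_t(c_0\hat z_i-H_z(\hat z_i,u_i,\eta_i))$. Define $\bar v$ in the same way from a minimizing pair $(\bar u,\bar\eta)$ at $\hat z_i$. We have $|y_h-\hat z_i|\le Ch$ and
$$(E_ty_h)'-\Omega v=c_0\Omega E_t(y_h-\hat z_i).$$
The other two conditions follow from (5) and (8), because $|f(x_i,\bar u)-f(x_i,u_i)|\le|v-\bar v|$. $\square$

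Let $\gamma$ solve (6) on an interval $I$, with $\gamma'=\Omega v_*$. For bounded measurable $\Delta:I\to\mathbb R^d$ define
$$\ell(\Delta):=\int_I|\Delta|\,dt,\qquad \mathcal N(\Delta):=\iint_{s<t}|\Delta(t)\cdot\Omega\Delta(s)|\,ds\,dt,$$
$$D(\Delta):=\int_I\big[G_t^*(v_*+\Delta)-G_t^*(v_*)-\gamma\cdot\Delta\big]dt.$$
The integrand of $D$ is nonnegative, since $\gamma\in\partial G_t^*(v_*)$. For $A\ge1$ we call $\gamma$ *$A$-regular on $I$* if
$$\ell(\Delta)^2\le A\,D(\Delta)\quad\text{and}\quad\mathcal N(\Delta)\le\tfrac12D(\Delta)\qquad\text{for all }\Delta. \tag{11}$$

**Lemma 4.4.** *Let $\gamma$ be $A$-regular on $I=[s_0,s_1]\subset[0,T]$.*

(i) *If $w$ and $\bar v$ are measurable and $\bar v\in\partial G_t(w)$ a.e., then $\int_I|\bar v-v_*|\le A\|w-\gamma\|_\infty$.*

(ii) *Every $\varepsilon$-solution $y$ on $I$ satisfies*
$$\int_I|y'-\gamma'|\le8(1+T)A^2\big(|y(s_0)-\gamma(s_0)|+\varepsilon\big).$$

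*Proof.* Suppose that $G_t^*(v)\le v\cdot w-G_t(w)+g$. Since $G_t^*(v_*)\ge v_*\cdot w-G_t(w)$, we obtain
$$D(v-v_*)\le\int_I\big[(v-v_*)\cdot(w-\gamma)+g\big]dt. \tag{12}$$
Taking $v=\bar v$ and $g=0$, and using (11), proves (i).

For (ii) put $\Delta:=v-v_*$ and $\mu:=|y(s_0)-\gamma(s_0)|+(1+T)\varepsilon$. The function $\Delta$ is bounded, because $G_t^*(v)<\infty$ implies $|v|\le m$. We have
$$\Big|w(t)-\gamma(t)-\int_{s_0}^t\Omega\Delta\Big|\le\mu.$$
By (12) and (i),
$$D\le\mathcal N+\mu\ell+\varepsilon\big(\ell+A(\mu+\ell)\big).$$
In particular $D<\infty$. Now (11) gives $D\le6A\mu(\mu+\ell)$ and $\ell^2\le6A^2\mu(\mu+\ell)$. Hence $\ell\le7A^2\mu$. Finally, $\int_I|y'-\gamma'|\le\ell+T\varepsilon$. $\square$

The next lemma is the central estimate. Its exceptional set has measure of order $\tau^2$, so these measures can be summed over all dyadic intervals.

**Lemma 4.5.** *Let $r>0$, and let $I=[s_0,s_0+\tau]\subset[0,T]$. There is a Borel set $Z_I$ with $|Z_I|\le C\tau^2$ such that every $z\in B_r\setminus Z_I$ is the value at $s_0$ of a solution that is $(1+6d^2/\tau)$-regular on $I$.*

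*Proof.* *Step 1: the dual action.* Subtracting $G_t(0)$, we may assume $G_t^*\ge0$. Put
$$Q(v):=\tfrac12\iint_{s<t}v(t)\cdot\Omega v(s)\,ds\,dt,\qquad W(\zeta):=\max_{\|v\|_\infty\le m}\Big\{\int_I\big[v\cdot\zeta-G_t^*(v)\big]dt+Q(v)\Big\}.$$
The maximum is attained, because $Q$ is weakly continuous on bounded subsets of $L^2$ and $\int G_t^*(v)$ is weakly lower semicontinuous. The function $W$ is convex with Lipschitz constant $m\tau$.

Let $v_*$ be a maximizer at $\zeta$, and put
$$\gamma(t):=\zeta+\tfrac12\int_{s_0}^t\Omega v_*-\tfrac12\int_t^{s_0+\tau}\Omega v_*.$$
Define $D$ by the formula above. Inserting $v_*+\Delta$ in the definition of $W(\zeta+w)$ and expanding $Q$ gives
$$W(\zeta+w)\ge W(\zeta)+w\cdot\int_I(v_*+\Delta)-D(\Delta)+Q(\Delta). \tag{13}$$
Take $w=0$, replace $\Delta$ by $\sigma\Delta$, and let $\sigma\downarrow0$. Convexity of $D$ yields $D(\Delta)\ge0$ for all $\Delta$. Choosing $v_*+\Delta$ as a measurable selection of $\partial G_t(\gamma)$ shows that $v_*$ gives equality in Fenchel's inequality almost everywhere. Thus $\gamma$ solves (6).

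With $\Delta=0$, (13) shows that $\int_Iv_*\in\partial W(\zeta)$. So if $W$ is differentiable at $\zeta$, then
$$\gamma(s_0)=\zeta-\tfrac12\Omega\nabla W(\zeta). \tag{14}$$
Next apply (13) to $(w,\Delta1_{\{\Delta\cdot w>0\}})$ and to $(-w,\Delta1_{\{\Delta\cdot w<0\}})$, and add. This gives
$$\int_I|\Delta\cdot w|\,dt\le S_\zeta(w)+X,\qquad X:=D(\Delta)+\mathcal N(\Delta). \tag{15}$$

*Step 2: good points.* Let $\theta:=1/(24n)$. Call $\zeta$ *good* if

- $S_\zeta(\sigma e_j)\le\sigma^2/\tau$ for all $\sigma>0$ and $j\le d$, and
- $\min_{|w|=1}S_\zeta(Pw)\le\theta|\det P|$ for all $j\le n$ and all isomorphisms $P:\mathbb R^2\to\operatorname{span}(e_j,e_{n+j})$.

The good points form a closed set. At a good point the convex function $W$ has all partial derivatives, so it is differentiable there. Let $\mathcal Q$ be the open cube $(-r-mT-1,\,r+mT+1)^d$, and let $O$ be the set of points of $\mathcal Q$ that are not good. Lemma 4.1 and Fubini's theorem give $|O|\le C\tau^2$.

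We verify (11) when $\zeta$ is good. We may assume $X<\infty$. Taking $w=\sigma e_j$ in (15) and optimizing over $\sigma$ gives
$$\ell\le2d\sqrt{X/\tau}. \tag{16}$$
So we may also assume $X>0$. Let $\Delta_j$ be the projection of $\Delta$ to $\operatorname{span}(e_j,e_{n+j})$. Then
$$\mathcal N\le\sum_{j\le n}\mathcal N_j,\qquad\mathcal N_j:=\iint_{s<t}\big|\det(\Delta_j(t),\Delta_j(s))\big|\,ds\,dt.$$
On this plane consider the seminorm $\|w\|_\Delta:=\int_I|\Delta\cdot w|$. If it is degenerate, then $\Delta_j$ lies on a fixed line and $\mathcal N_j=0$. Otherwise John's theorem provides $P$ with
$$2X\le\|Pw\|_\Delta\le2\sqrt2\,X\qquad\text{for }|w|=1.$$
By (15), $S_\zeta(Pw)\ge X$ on the unit circle. Hence $X\le\theta|\det P|$. On the other hand,
$$|\det P|\,\mathcal N_j=\iint_{s<t}\big|\det(P^\top\Delta_j(t),P^\top\Delta_j(s))\big|\le\|Pe_1\|_\Delta\|Pe_2\|_\Delta\le8X^2.$$
Thus $\mathcal N_j\le8\theta X$ and $\mathcal N\le X/3$. This means $\mathcal N\le D/2$, and (16) gives $\ell^2\le6d^2D/\tau$.

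*Step 3: the initial values that are reached.* Let $W_k$ be smooth convex mollifications converging uniformly to $W$, and put $F_k(\zeta):=\zeta-\frac12\Omega\nabla W_k(\zeta)$. By Brouwer's theorem, $F_k(\mathcal Q)\supset B_r$.

Expand $\det DF_k$ in minors of $D^2W_k$. The linear term vanishes, since $\operatorname{tr}(\Omega D^2W_k)=0$. Each minor of a positive semidefinite matrix is bounded in modulus by the mean of two principal minors of the same order. A principal minor of order $j$ is, on each corresponding coordinate slice, the Jacobian of the gradient of a convex function. That gradient is injective where its Jacobian is positive, and its values lie in a ball of radius $m\tau$. So the integral of the minor over $\mathcal Q$ is at most $C\tau^j$. Only orders $j\ge2$ occur, and therefore
$$|F_k(O)|\le\int_O|\det DF_k|\le|O|+C\tau^2\le C\tau^2.$$

Put $Z_I:=\liminf_kF_k(O)$. Fatou's lemma gives $|Z_I|\le C\tau^2$. If $z\in B_r\setminus Z_I$, then $z=F_k(\zeta_k)$ with good $\zeta_k\in\mathcal Q$ for infinitely many $k$. A subsequence converges to a good point $\zeta$. Since $W$ is differentiable there, $\nabla W_k(\zeta_k)\to\nabla W(\zeta)$. By (14), the solution associated with $\zeta$ starts at $z$. $\square$

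**Theorem 4.6 (Stability).** *For every $r>0$ there is a Borel function $\Lambda:B_r\to[1,\infty]$ with*
$$\int_{B_r}(\log\Lambda)^q\,dz\le C(d,m,T,r,q),\qquad1\le q<2, \tag{17}$$
*and with the following property. If $\Lambda(z)<\infty$, then (6) has exactly one solution $\gamma$ on $[0,T]$ with $\gamma(0)=z$. For all $\varepsilon\ge0$, every $\varepsilon$-solution $y$ satisfies*
$$|y(0)-z|+\|y'-\gamma'\|_1\le\Lambda(z)\big(|y(0)-z|+\varepsilon\big). \tag{18}$$
*For all measurable $w,\bar v$ with $\bar v\in\partial G_t(w)$ a.e.,*
$$\|\Omega\bar v-\gamma'\|_1\le\Lambda(z)\,\|w-\gamma\|_\infty. \tag{19}$$

*Proof.* Mollify $G_t$ in $z$. The resulting Hamiltonian flows preserve volume. They carry Lebesgue measure on $B_r$ to measures on the compact set of $m$-Lipschitz curves starting in $B_r$. Let $\Pi$ be a weak limit as the mollification is removed. Its marginal at time $0$ is Lebesgue measure on $B_r$, and every time marginal is bounded by Lebesgue measure. Every curve in its support solves (6), as one sees by passing to the limit in the subgradient inequality integrated against nonnegative test functions.

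Apply Lemma 4.5, with radius $r+mT$, to all dyadic subintervals of $[0,T]$. Call $I=[s_0,s_1]$ *bad for $\gamma$* if $\gamma(s_0)\in Z_I$. Let $n_k(\gamma)$ be the number of bad intervals of length $2^{-k}T$. Then
$$n_k\le2^k,\qquad\int n_k\,d\Pi\le C2^{-k},\qquad\text{and hence}\qquad\int n_k^q\,d\Pi\le C2^{-k(2-q)}. \tag{20}$$
In particular, $\Pi$-almost every $\gamma$ has only finitely many bad intervals.

For such a curve, start with $[0,T]$ and bisect bad intervals until none is left. The final partition contains at most $2n_k$ intervals of length $2^{-k-1}T$. On each of its intervals $I$, Lemma 4.4(ii) with $\varepsilon=0$ shows that $\gamma$ is the solution given by Lemma 4.5. Thus $\gamma$ is $A_I$-regular on $I$, with $A_I=1+6d^2/|I|$. Put
$$\Lambda:=\prod_I9(1+T)A_I^2.$$

By Lemma 4.4(ii), the quantity $|y(0)-z|+\varepsilon+\int_0^t|y'-\gamma'|$ grows across $I$ by at most the factor $9(1+T)A_I^2$. This proves (18), and with it uniqueness. Lemma 4.4(i) and $\sum A_I\le\Lambda$ give (19). Moreover,
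$$\log\Lambda\le C\Big(1+\sum_{k\ge0}(k+1)n_k\Big),$$
which is bounded in $L^q(\Pi)$ by (20) and Minkowski's inequality.

The curves under consideration form a Borel set on which $\gamma\mapsto\gamma(0)$ is injective. By the Lusin–Souslin theorem, $\Lambda$ is a Borel function of $\gamma(0)$, defined almost everywhere in $B_r$. Set $\Lambda=\infty$ elsewhere. This gives (17). $\square$

**Remark 2.** Estimate (17) is false for $q>2$. Katok [14] constructs a smooth area preserving diffeomorphism of the disk that agrees with the identity to infinite order at the boundary and has a positive Lyapunov exponent almost everywhere. Extended by the identity, it is the time-one map of a smooth, compactly supported, periodic Hamiltonian $F_t$ on the plane.

Let $\varphi(s)=\sigma s^2/2$ up to a radius that encloses the support of $F_t$, and continue $\varphi$ by its tangent. For large $\sigma$, the function $G_t(z):=F_t(e^{-\sigma t\Omega}z)+\varphi(|z|)$ is convex and Lipschitz. On the disk, its flow is that of $F_t$ followed by a rotation. The Hamiltonians $k^{-1}G_{kt}(kz)$ all have the same Lipschitz constant. For these, (18) forces $\log\Lambda\ge\delta k$ on a set of area at least $\delta k^{-2}$, for some $\delta>0$ and all large $k$.

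We return to Problem 1 and take $\Lambda$ from Theorem 4.6 with $r=R_1$.

**Corollary 1.** *If $\Lambda(z)<\infty$, then exactly one extremal $\gamma$ starts at $z$. Its control and multiplier are unique, and*
$$\operatorname{Var}(\gamma')+\operatorname{Var}(u)+\operatorname{Var}(\eta)\le C\Lambda(z).$$
*For small $h$, every global minimizer of Problem 2 with data in $B_R$ satisfies*
$$\|y_h-\gamma\|_\infty+\|y_h'-\gamma'\|_1+\|u_h-u\|_1+\|\eta_h-\eta\|_1\le C\Lambda(z)\big(|y_h(0)-z|+h\big). \tag{21}$$

*Proof.* Write the solution from Theorem 4.6 as $E_t\gamma(t)$. Estimate (19) with $w=E_t\gamma$ shows that $\partial G(\gamma(t))$ is a singleton $\{g(t)\}$ for almost every $t$. As long as $\gamma$ stays in $B_{R_2}$, (5) gives $g=c_0\gamma-H_z$ for every minimizing pair. By (4), this pair is unique and is a Lipschitz function of $(\gamma,g)$. So $\gamma$ is an extremal, and it cannot leave $B_{R_2-1}$. Uniqueness follows from Theorem 4.6.

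Apply (19) with $w(t)=E_t\gamma(t+s)$ and $\bar v(t)=E_tg(t+s)$ on $[0,T-s]$, and with the unshifted functions on the rest of the interval. We obtain
$$\int_0^{T-s}|g(t+s)-g(t)|\,dt\le C\Lambda s.$$
Hence $\operatorname{Var}(g)\le C\Lambda$. The variation bounds follow from $\gamma'=\Omega(g-c_0\gamma)$ and (4). Estimate (21) follows from Theorem 4.3, (18) and (4). $\square$

To obtain convergence, we still have to estimate the error in the initial costate.

**Theorem 4.7 (Convergence).** *Assume (A1)–(A3). There is a measurable function $\kappa:B_R\to[1,\infty]$ that satisfies (1), with $C_q$ depending only on $q,M,T,R$ and the dimensions. In particular, $\kappa$ is finite at almost all nondegenerate data. Wherever $\kappa(a,b)<\infty$, the following hold.*

(i) *Problem 1 has a unique solution $(x_*,u_*)$, with unique multipliers $\lambda_*,\eta_*$ in the minimum principle, and $\operatorname{Var}(u_*)+\operatorname{Var}(\eta_*)\le\kappa$.*

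(ii) *For every grid, every global minimizer of Problem 2, and $1\le p<\infty$,*
$$\|x_h-x_*\|_{W^{1,p}}+\|\lambda_h-\lambda_*\|_{W^{1,p}}+\|u_h-u_*\|_p+\|\eta_h-\eta_*\|_p\le C(\kappa h)^{1/p}.$$

*Proof.* Let $K(a,b)\in[1,\infty]$ be the least number such that
$$V(a+se_j,b)+V(a-se_j,b)-2V(a,b)\ge-Ks^2,\qquad 0<s\le1,\ j\le n. \tag{22}$$
Where $V$ is differentiable, put $Z(a,b):=(a,\nabla_aV(a,b))$. By Lemma 3.2(i), this point lies in $B_{R_1}$. Define
$$\kappa:=C\,K\,\Lambda(Z)^2$$
with a sufficiently large $C$, and put $\kappa:=\infty$ at the other points.

*Existence and uniqueness.* Let $\Lambda:=\Lambda(Z(a,b))<\infty$, and let $\gamma=(x_*,\lambda_*)$ be the extremal starting at $Z(a,b)$. By Lemma 3.2(i), $y_h(0)\to Z(a,b)$. By (21), the discrete minimizers converge to this extremal and its control. Hence $\gamma$ satisfies (2), and its cost is $\lim V_h=V(a,b)$.

Conversely, take any extremal that satisfies (2) and belongs to a solution. Lemma 2.2 with $\varepsilon=0$ shows that its initial costate is $\nabla_aV(a,b)$. So it equals $\gamma$. Corollary 1 now gives (i).

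*The error estimate.* Let also $K<\infty$. All functions in (ii), and the derivatives of the states and costates, are bounded by $C$. It therefore suffices to treat $p=1$ and small $\Lambda h$. Put $\delta:=|\lambda_h(0)-\lambda_*(0)|$. By Corollary 1,
$$|\Theta_h(\gamma)-\Theta_h(y_h)|\le Ch\|y_h'-\gamma'\|_1+Ch^2\operatorname{Var}(\gamma')\le C\Lambda h(\delta+h).$$
Combining (9) and (10) gives, for small $s$,
$$V(a+se_j,b)\le V(a,b)+s\,\lambda_h(0)\cdot e_j+Cs^2+C(\Lambda h\delta+\Lambda^2h^2).$$
On the other hand, (22) and semiconcavity give
$$V(a+se_j,b)\ge V(a,b)+s\,\lambda_*(0)\cdot e_j-CKs^2.$$
Choose $s=(\lambda_*(0)-\lambda_h(0))\cdot e_j/(C'K)$ with a large constant $C'$. This $s$ is small because $\delta\le C$. Summing over $j$ yields
$$\delta^2\le CK(\Lambda h\delta+\Lambda^2h^2).$$
Thus $\delta\le CK\Lambda h$, and (21) proves (ii).

*The moment bound.* Apply Lemma 4.1(i) on coordinate lines to a convex Lipschitz extension of $C|\cdot|^2-V$ from $B_{R+2}$. This gives $|\{K>s\}\cap B_R|\le C/s$ for $s\ge1$. Hence $\int_{B_R}(\log K)^q\le C_q$.

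By Aleksandrov's theorem, $Z$ is approximately differentiable almost everywhere, with Jacobian $\det\Gamma$. The area formula for such maps [10, 3.1.8 and 3.2.5] states that
$$\int_{\mathcal E}\phi(Z)\,|\det\Gamma|\,da\,db=\int\phi(z)\,\#\big(\mathcal E\cap Z^{-1}(z)\big)\,dz$$
for Borel $\phi\ge0$ and measurable sets $\mathcal E$ of points of approximate differentiability. Since $\{\Lambda=\infty\}$ is a null set, $\det\Gamma=0$ almost everywhere on $\{\Lambda(Z)=\infty\}$. On $\{\Lambda(Z)<\infty\}$ the map $Z$ is injective, because the extremal starting at $Z(a,b)$ determines $b$ through (2). Therefore
$$\int_{B_R}(\log\Lambda(Z))^q\,|\det\Gamma|\,da\,db\le\int_{B_{R_1}}(\log\Lambda)^q\,dz\le C_q.$$
The two moment bounds give (1). $\square$

**Remark 3.** The constraint $c\le0$ may be replaced by $u\in U$ for an arbitrary nonempty compact set $U$, for example a finite one. Take constant feedbacks, omit $\eta$ and (A2), and let every $u\in U$ play the role of a KKT pair. The proofs are unchanged, and the constants depend on $U$ only through $M$.

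## 5. Illustrations

The first example shows that neither the regularity nor the order in Theorem 4.7 can be improved. In both examples Remark 1 supplies the global bounds.

**Problem 3.** Minimize $b\cdot x(T)+\int_0^TL(u)\,dt$ subject to
$$x_1'=x_2,\qquad x_2'=u,\qquad x(0)=a,\qquad-1\le u\le1.$$

Here $V(a,b)$ is the sum of $b_1(a_1+Ta_2)+b_2a_2$ and a function of $b$. Thus $\det\Gamma=1$, and Theorem 4.7 applies to almost all data for every $L\in C^2$.

Choose $L\in C^\infty$ convex, with $L''$ vanishing exactly on the following sets: a sequence of disjoint closed intervals in $(-1,0)$, their single accumulation point, and a Cantor set of positive measure in $(0,1)$. The optimal control minimizes $L(u)+\lambda_2(t)u$, where $\lambda_2(t)=b_2+b_1(T-t)$.

For an open set of $b$, the function $-\lambda_2$ traverses all of $L'([-1,1])$. Then $u_*$ is monotone and jumps across each of the intervals. It also has a nonzero Cantor part, since $L'$ maps the Cantor set to a null set. So bounded variation cannot be strengthened to piecewise continuity. If a fixed jump lies at the midpoint of a cell of length $h$, every piecewise constant control has an $L^p$ error of at least a fixed multiple of $h^{1/p}$.

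The second example shows that degenerate data must be excluded.

**Problem 4.** Let $|a|<1$ and $|b|<1/2$. Minimize
$$-\tfrac12x(3)^2+bx(3)+\int_0^3\big(\tfrac12x^2+xu\big)dt$$
subject to $x'=u$, $x(0)=a$ and $-1\le u\le1$.

The objective equals $\frac12\int_0^3x^2dt+bx(3)-\frac12a^2$, which is strictly convex in $x$. The optimal state moves to $0$ at unit speed, rests there, and leaves in the direction of $-b$ at unit speed during the last $\sqrt{2|b|}$ units of time. Indeed, the switching function $b+\int_t^3x_*\,ds$ vanishes on the middle arc and has the sign of $-u_*$ on the other two. The final state does not depend on $a$, so $\Gamma=0$. Also, $u_*=0$ on $[1,2]$.

On a uniform grid the discrete objective equals
$$\tfrac h2\sum_{i<N}x_i^2+bx_N-\tfrac12a^2-\tfrac{h^2}2\sum_{i<N}u_i^2.$$
Along the variation $(u_i+s,\,u_{i+1}-s)$, its second derivative is $h^3-2h^2$, which is negative for $h<2$. At a minimizer, one of any two consecutive controls therefore has modulus $1$. Hence $\liminf_{h\to0}\|u_h-u_*\|_1\ge1/2$ on this entire open set of data, although $u_*$ has at most two jumps.

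## 6. Conclusion

Under (A1)–(A3) and with free final state, bounded variation of the optimal control and convergence of order $1/p$ hold at almost all nondegenerate data. The distribution of the error constant is controlled by (1), uniformly over all problems with the same bounds. The proof rests on the fact that, on a time interval of length $\tau$, a convex Hamiltonian inclusion is stable outside a set of initial values of measure $O(\tau^2)$.

The theorem concerns global minimizers of the discrete problem. It does not cover terminal constraints, which are admitted in [12], or pure state constraints. We have not decided whether (17) holds for $q=2$, or whether optimality allows the logarithm in (1) to be replaced by a power of $\kappa$.

## Appendix A. Proof of Lemma 4.1

Both sets are open. We first prove a general estimate. Let $O\subset\mathbb R^k$ be open and $\sigma>0$. Suppose that each $\zeta\in O$ has a bounded open neighbourhood $Y_\zeta$ and a convex quadratic polynomial $q_\zeta$ with
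$$\det D^2q_\zeta\ge\sigma,\qquad q_\zeta(\zeta)>W(\zeta),\qquad q_\zeta<W\ \text{on }\partial Y_\zeta.$$
We claim that $\sigma|O|$ is at most the volume of the ball of radius $m$ in $\mathbb R^k$.

Put $\phi_\zeta:=\max\{W,q_\zeta\}$ on $Y_\zeta$ and $\phi_\zeta:=W$ elsewhere. This function is locally convex, hence convex. Cover a given compact subset of $O$ by finitely many sets $\{\phi_\zeta>W\}$, and let $\phi$ be the maximum of the corresponding functions. It is convex and equals $W$ outside a bounded set, so it has Lipschitz constant $m$.

On $\{\phi>W\}$, the function $\phi$ is locally a maximum of finitely many of the polynomials. On an open subset $O'$ of full measure it therefore coincides locally with one of them. There $\det D^2\phi\ge\sigma$. Moreover, $\nabla\phi$ is injective on $O'$, since equal gradients would make $\phi$ affine on the connecting segment. A change of variables gives $\sigma|O'|\le|\nabla\phi(O')|$. The claim follows by exhausting $O$ with compact sets.

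(i) Let $S_\zeta(r)>\theta'r^2$ with $\theta'>\theta$, and let $l$ be the affine function that agrees with $W$ at $\zeta\pm r$. Then $l(\zeta)=W(\zeta)+\frac12S_\zeta(r)$. The polynomial
$$q_\zeta(\zeta+w):=l(\zeta+w)-\tfrac12\theta'r^2+\tfrac12\theta w^2$$
has the required properties on $(\zeta-r,\zeta+r)$, with $\sigma=\theta$.

(ii) Let $s:=\min_{|w|=1}S_\zeta(Pw)>\theta|\det P|$. Subtract a supporting affine function at $0$ from $w\mapsto W(\zeta+Pw)$, and call the result $F$. Then $F\ge0$, $F(0)=0$, and $F(w)+F(-w)\ge s$ for $|w|=1$.

Consider the convex envelope of the restriction of $F$ to the circle $|w|=2$. By Carathéodory's theorem, its value at $0$ is $\sum_{j=1}^3\vartheta_jF(w_j)$, where $|w_j|=2$, the $\vartheta_j$ are convex weights, $\sum\vartheta_jw_j=0$, and $\vartheta_1\ge1/3$. We have
$$-\tfrac12w_1=\sum_{j=2}^3\frac{\vartheta_j}{2\vartheta_1}\,w_j,$$
and these coefficients have sum at most $1$. Convexity and $F(0)=0$ give
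$$s\le F(\tfrac12w_1)+F(-\tfrac12w_1)\le\frac1{2\vartheta_1}\sum_{j=1}^3\vartheta_jF(w_j)\le\frac32\sum_{j=1}^3\vartheta_jF(w_j).$$
A supporting affine function $l$ of the envelope at $0$ thus satisfies $l(0)\ge2s/3$ and $l\le F$ on the circle. The polynomial
$$l(w)-\tfrac s2+\tfrac s{12}|w|^2$$
exceeds $F$ at $0$ and is strictly below $F$ on the circle. Restore the affine function and return to the original coordinates. The Hessian determinant becomes $s^2/(6\det P)^2\ge\theta^2/36$, and the claim gives (ii). $\square$
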